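\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers,square]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\var}{var}

\title{An elementary proof of the existence of the least favorable noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a square-integrable real random variable. Huang proved that, among all $Y$ independent of $X$ with $\var Y\le\epsilon^2$, there is a ``least favorable noise'' maximizing the prediction error $E[(X-E[X|X+Y])^2]$. We give a short proof that makes no use of weak convergence. The competing noises are written as monotone functions of one uniform random variable, and a maximizer is obtained as an almost sure limit. For non-degenerate $X$, a convexity argument then recovers Huang's results that every maximizer has variance $\epsilon^2$ and that the maximal error is strictly increasing in $\epsilon$. It also improves the right continuity of the maximal error in $\epsilon$ to continuity.
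\end{abstract}

\section{Introduction}\label{sec:intro}

In 2023, Huang \cite{Huang} settled an existence question arising from the work of Ernst, Kagan and Rogers \cite{EKR}. A square-integrable signal $X$ is observed after the addition of an independent noise $Y$, and the best predictor of the signal has error
\[
R(Y):=E\big[(X-E[X|X+Y])^2\big]=\var X-\var E[X|X+Y].
\]
A noise is \emph{least favorable} if it maximizes $R(Y)$ subject to $\var Y\le\epsilon^2$. Ernst et al.\ characterized such noises and solved the problem for infinitely divisible $X$. The same problem appears in the study of jamming by Akyol, Rose and Ba\c{s}ar \cite[Section VII]{ARB}. Huang showed that a least favorable noise exists for every square-integrable $X$, and our aim is to give a simpler proof of this theorem.

The proof in \cite{Huang} takes a weak limit of pairs $(X,Y_n)$ and applies a convergence theorem for variances of conditional expectations. That theorem is established by Skorokhod representation in the plane, uniform integrability, a monotone class argument and truncation. A shorter proof can be assembled from the literature on estimation. Wu and Verd\'u \cite[Theorem 4]{WV} showed that, for a fixed square-integrable noise, the prediction error is weakly upper semicontinuous in the law of the signal; see Domanovitz and Khina \cite[Theorems II.3 and III.1]{DK} for a restatement and an extension. Since signal and noise have the same prediction error, existence follows from this result, Prokhorov's theorem, and the tightness and weak closedness of the set of admissible laws. Y\"uksel and Linder \cite[Theorems 3.2 and 4.5]{YL} obtain worst channels for bounded continuous losses by the same scheme. Each of these arguments needs both a compactness theorem and a semicontinuity theorem for probability measures. The proof below invokes neither.

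We use the notation of \cite{Huang}. Subtracting constants from $X$ and $Y$ does not affect the error, so we take $E[X]=0$, write $\sigma^2=E[X^2]$, and for $\epsilon\ge0$ put
\begin{gather*}
\mathcal V_\epsilon(X):=\{Y: Y\text{ independent of }X,\ E[Y]=0,\ E[Y^2]\le\epsilon^2\},\\
L(X,\epsilon):=\inf_{Y\in\mathcal V_\epsilon(X)}\var E[X|X+Y]
=\sigma^2-\sup_{Y\in\mathcal V_\epsilon(X)}R(Y).
\end{gather*}
For $Y$ independent of $X$, the value $R(Y)$ is determined by the two marginal laws. As in \cite{Huang}, the problem concerns these laws, and the probability space is taken large enough to carry the independent variables that we introduce.

The proof has three steps.
\begin{enumerate}[(i)]
\item Write a maximizing sequence as $Y_n=q_n(U)$, with $q_n$ nondecreasing and $U$ a single uniform variable independent of $X$.
\item Use monotonicity to select a subsequence that converges almost surely.
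\item Pass to the limit in the error of each bounded continuous predictor.
\end{enumerate}
The point of (i) is that $X$ and $U$ stay fixed. The limit in (ii) is a function of $U$, so it is automatically independent of $X$. The squared errors in (iii) have a common integrable bound, so dominated convergence applies. The individual devices are known: (i) is the classical quantile coupling, (ii) is Helly's diagonal argument (for both, see \cite[Section 25]{Bill}), and the restriction to continuous predictors is taken from \cite{WV,YL}. Our contribution is to combine them into a direct proof.

Section \ref{sec:existence} contains the entire existence proof. Sections \ref{sec:variance} and \ref{sec:L} treat, for non-degenerate $X$, the variance of the least favorable noise and the dependence of $L(X,\epsilon)$ on $\epsilon$. Huang's convergence theorem is not needed for any of this, but we give a brief proof of it in the Appendix.

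\section{Existence of the least favorable noise}\label{sec:existence}

Let $C_b$ denote the set of bounded continuous functions $\mathbb R\to\mathbb R$. We use the textbook fact that $C_b$ is dense in $L^2(\mu)$ for every Borel probability measure $\mu$ on $\mathbb R$ \cite[Theorems 2.18 and 3.14]{Rudin}, in the following form.

\begin{lemma}\label{lem:predictors}
If $X$ is square-integrable and $S$ is any real random variable, then
\[
E\big[(X-E[X|S])^2\big]=\inf_{h\in C_b}E\big[(X-h(S))^2\big].
\]
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $S$, and write $E[X|S]=g(S)$ with $g\in L^2(\mu)$. By orthogonality,
\[
E\big[(X-h(S))^2\big]=E\big[(X-g(S))^2\big]+\int(g-h)^2\,d\mu .
\]
By density, the last term has infimum $0$ over $h\in C_b$.
\end{proof}

We can now prove the main theorem of \cite{Huang}.

\begin{theorem}\label{thm:existence}
Let $X$ have mean zero and finite variance, and let $\epsilon\ge0$. Then some $\hat Y_\epsilon\in\mathcal V_\epsilon(X)$ satisfies
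\[
\var E[X|X+\hat Y_\epsilon]=L(X,\epsilon).
\]
\end{theorem}

\begin{proof}
Choose $Y_n\in\mathcal V_\epsilon(X)$ with $R(Y_n)\to M:=\sup_{Y\in\mathcal V_\epsilon(X)}R(Y)$. Only the law of $Y_n$ matters, so we may take $Y_n=q_n(U)$, where $U$ is uniform on $(0,1)$ and independent of $X$, and $q_n(u)=\inf\{y:P(Y_n\le y)\ge u\}$ is the quantile function. As $q_n$ is nondecreasing, we have $|q_n|\ge|q_n(u)|$ on $(0,u)$ or on $(u,1)$. Hence
\[
\min(u,1-u)\,q_n(u)^2\le\int_0^1q_n(v)^2\,dv\le\epsilon^2,\qquad 0<u<1 .
\]

We may therefore pass to a diagonal subsequence along which $q_n(r)$ converges for every rational $r\in(0,1)$. The function $q:=\limsup_n q_n$ is finite and nondecreasing, and $\liminf_n q_n(u)\ge q(r)$ for every rational $r\in(0,u)$. Letting $r\uparrow u$ shows that $q_n(u)\to q(u)$ unless $u$ is one of the countably many discontinuities of $q$. Thus $Y_n\to Y:=q(U)$ almost surely. The limit is independent of $X$, and $E[Y^2]\le\epsilon^2$ by Fatou's lemma.

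For $h\in C_b$, dominated convergence with the bound $(|X|+\sup|h|)^2$ gives
\[
E\big[(X-h(X+Y))^2\big]=\lim_{n\to\infty}E\big[(X-h(X+Y_n))^2\big]
\ge\lim_{n\to\infty}R(Y_n)=M .
\]
So $R(Y)\ge M$ by Lemma \ref{lem:predictors}. The centered variable $\hat Y_\epsilon:=Y-E[Y]$ belongs to $\mathcal V_\epsilon(X)$ and has the same error as $Y$, so it attains $M$.
\end{proof}

\section{Variance of the least favorable noise}\label{sec:variance}

In this section we show that a least favorable noise uses all of the permitted variance. Here and in Section \ref{sec:L}, $X$ has mean zero and $0<\sigma^2<\infty$, and we write
\[
\ell(s):=L(X,\sqrt s),\qquad s\ge0 .
\]
Two lemmas are needed. The first is the familiar bound given by linear prediction, together with a known case of equality (cf.\ \cite[Sections III and VII]{ARB}).

\begin{lemma}\label{lem:linear}
For all $s\ge0$ we have $\ell(s)\ge\sigma^4/(\sigma^2+s)$. For every integer $n\ge1$ we have $\ell((n-1)\sigma^2)=\sigma^2/n$.
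\end{lemma}

\begin{proof}
Let $Y\in\mathcal V_{\sqrt s}(X)$, $S=X+Y$ and $T=E[X|S]$. Then $\sigma^2=E[XS]=E[TS]$, and the Cauchy--Schwarz inequality gives $\sigma^4\le(\sigma^2+s)\var T$. This proves the bound.

Now let $Y=X_2+\dots+X_n$, where $X,X_2,\dots,X_n$ are independent and identically distributed. By symmetry, the $n$ summands of $S$ have the same conditional expectation given $S$. Hence $T=S/n$ and $\var T=\sigma^2/n$, which attains the bound at $s=(n-1)\sigma^2$.
\end{proof}

The second lemma rests on the concavity of the prediction error in the joint law, a property observed in \cite{WV}.

\begin{lemma}\label{lem:convex}
The function $\ell$ is convex and strictly decreasing on $[0,\infty)$.
\end{lemma}

\begin{proof}
Fix $s_0,s_1\ge0$ and $p\in(0,1)$, and let $Y_i\in\mathcal V_{\sqrt{s_i}}(X)$ have law $\nu_i$. Let $Y$ be independent of $X$ with law $(1-p)\nu_0+p\nu_1$. Then $E[Y]=0$ and $E[Y^2]\le(1-p)s_0+ps_1$. The law of $(X,Y)$ is the same mixture of the laws of $(X,Y_0)$ and $(X,Y_1)$, so every $h\in C_b$ satisfies
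\[
E\big[(X-h(X+Y))^2\big]\ge(1-p)R(Y_0)+pR(Y_1).
\]
By Lemma \ref{lem:predictors}, $R(Y)$ obeys the same lower bound. Taking suprema over $Y_0$ and $Y_1$ shows that $\sigma^2-\ell$ is concave.

Let $0\le s<t$. By Lemma \ref{lem:linear}, $\ell(s)>0$, and there is $u>t$ with $\ell(u)<\ell(s)$. Writing $t=(1-p)s+pu$ with $p\in(0,1)$, we obtain
\[
\ell(t)\le(1-p)\ell(s)+p\ell(u)<\ell(s).\qedhere
\]
\end{proof}

Huang's result on the variance follows at once.

\begin{theorem}\label{thm:variance}
Let $X$ be non-degenerate with mean zero and finite variance. If $Y\in\mathcal V_\epsilon(X)$ and $\var E[X|X+Y]=L(X,\epsilon)$, then $E[Y^2]=\epsilon^2$.
\end{theorem}

\begin{proof}
Put $s=E[Y^2]\le\epsilon^2$. Then $\ell(s)\le\var E[X|X+Y]=\ell(\epsilon^2)$. Since $\ell$ is strictly decreasing, $s=\epsilon^2$.
\end{proof}

\section{Properties of $L(X,\epsilon)$}\label{sec:L}

It is shown in \cite{Huang} that $L(X,\epsilon)$ is strictly decreasing and right continuous in $\epsilon$. The two lemmas of Section \ref{sec:variance} give continuity from both sides, with an explicit bound.

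\begin{theorem}\label{thm:L}
Let $X$ be non-degenerate with mean zero and finite variance. For $0\le\epsilon_1<\epsilon_2$,
\[
0<L(X,\epsilon_1)-L(X,\epsilon_2)\le\epsilon_2^2-\epsilon_1^2 .
\]
In particular, $L(X,\cdot)$ is strictly decreasing and continuous on $[0,\infty)$.
\end{theorem}

\begin{proof}
Put $s=\epsilon_1^2$ and $t=\epsilon_2^2$. Strict monotonicity, convexity and Lemma \ref{lem:linear} give, in that order,
\[
0<\frac{\ell(s)-\ell(t)}{t-s}\le\frac{\ell(0)-\ell(t)}{t}
\le\frac1t\Big(\sigma^2-\frac{\sigma^4}{\sigma^2+t}\Big)=\frac{\sigma^2}{\sigma^2+t}.
\]
The last expression is at most $1$.
\end{proof}

\begin{remark}
The proofs of Theorems \ref{thm:variance} and \ref{thm:L} do not use Theorem \ref{thm:existence}. Thus the strict growth of the worst prediction error with the permitted variance can be established without knowing that the worst error is attained.
\end{remark}

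\section{Appendix}

Lemma \ref{lem:predictors} also yields the convergence theorem of \cite{Huang}, which was not used above. We need the standard fact that if $Z_n\to Z$ in distribution and $\sup_nE[Z_n^2]<\infty$, then $E[Z^2]<\infty$ and $E[Z_n]\to E[Z]$ \cite[Theorems 25.11 and 25.12]{Bill}.

\begin{proposition}
If $(X_n,Y_n)\to(X,Y)$ in distribution and $\sup_nE[X_n^2]<\infty$, then
\[
\var E[X|X+Y]\le\liminf_{n\to\infty}\var E[X_n|X_n+Y_n].
\]
\end{proposition}

\begin{proof}
By the fact just stated, $X$ is square-integrable and $E[X_n]\to E[X]$. For $h\in C_b$, put $F_h(x,y)=2xh(x+y)-h(x+y)^2$. Expanding the square in Lemma \ref{lem:predictors} gives
\[
\var E[X|X+Y]=\sup_{h\in C_b}E[F_h(X,Y)]-(E[X])^2,
\]
and likewise for $(X_n,Y_n)$. For fixed $h$, the variables $F_h(X_n,Y_n)$ are bounded in $L^2$ and converge in distribution to $F_h(X,Y)$. Therefore
\begin{align*}
E[F_h(X,Y)]-(E[X])^2
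&=\lim_{n\to\infty}\big(E[F_h(X_n,Y_n)]-(E[X_n])^2\big)\\
&\le\liminf_{n\to\infty}\var E[X_n|X_n+Y_n].
\end{align*}
Taking the supremum over $h$ proves the claim.
\end{proof}

\end{document}
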